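\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{assumption}[tm]{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}[tm]{Example}
\newtheorem{rk}[tm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\PB}{\mathcal P\otimes\mathcal B}
\newcommand{\bP}{\overline\Pi}

\begin{document}

\title[Concavity thresholds for time-changed control]{Sharp Concavity Thresholds in the Maximum Principle for Time-changed Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study control problems driven by L\'evy noise run on the inverse of a driftless subordinator with infinite L\'evy measure. The controls do not anticipate this clock. We replace the concavity hypotheses in the sufficient maximum principle of Nane and Ni by quadratic bounds that allow a concavity defect. The control may enter every coefficient and the noise may be degenerate. The principle is sufficient before a critical horizon, determined by a nonlocal Riccati equation, and it can fail at every longer horizon. For bounded smooth data, a compact control set and a large constant diffusion matrix, the Riccati condition can be replaced by a Hardy inequality weighted by the tail of the L\'evy measure, together with a bound on the controlled jumps. In a scalar model with quadratic control cost, terminal reward $h$ and an $\alpha$-stable clock, the exact threshold under strong noise is $T\sup h''=1+\alpha$.
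\end{abstract}

\maketitle

\section{Introduction}

A first order condition helps a decision maker most when it certifies that a candidate decision is the best one. In stochastic control the first order condition is the maximum principle of Kushner \cite{kush}, Bismut \cite{bism} and Peng \cite{peng}. It becomes a certificate under Arrow's condition, which asks that the terminal reward and the maximized Hamiltonian be concave in the state. See \cite{ss} for deterministic systems and Framstad, {\O}ksendal and Sulem \cite{fos} for jump diffusions.

Time-changed equations describe systems whose noise is switched off during random periods, which we call traps. The noise runs on the inverse $E_t$ of a subordinator, and the traps are the intervals on which $E_t$ is constant. Nane and Ni \cite[Theorems 3.1 and 4.2]{nn} proved the sufficient maximum principle for such equations under Arrow's condition, in a filtration that contains the whole path of $E$ from the start. Zhang and Chen \cite{zc1,zc2} treated time-changed Brownian noise and controls that do not anticipate $E$. Their sufficient condition \cite[Theorem 6.1]{zc2}, written for a maximization problem, requires a concave terminal reward and an integrated concavity inequality for the Hamiltonians. Dynamic programming is developed in \cite{zc3}, and forward-backward systems are studied in \cite{cyc}. Without a time change, \cite[Corollary 7.2]{mmt} gives a sufficient condition of another kind, imposed at every state on the random cost field of the candidate.

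We ask how much concavity is needed. The state $X(t)\in\R^d$ solves
\begin{equation}\label{SDE}
\begin{aligned}
dX(t)={}&\mu(t,E_t,X(t-),u(t))\,dt+b(t,E_t,X(t-),u(t))\,dE_t\\
&+\sigma(t,E_t,X(t-),u(t))\,dB_{E_t}+\int\gamma(t,E_t,X(t-),u(t),y)\,\tilde N(dE_t,dy)
\end{aligned}
\end{equation}
with $X(0)=x_0$. We maximize, over controls that do not anticipate the clock,
\begin{equation}\label{J}
J(u)=\E\Big[\int_0^Tf(t,E_t,X(t),u(t))\,dt+\int_0^Tg(t,E_t,X(t),u(t))\,dE_t+h(X(T))\Big].
\end{equation}

Our first result allows $h$ and the Hamiltonians a quadratic concavity defect, to be paid for by strictness of the maximum in the control. Theorem \ref{main1} shows that the maximum principle is then sufficient for $T<T^*$, where $T^*$ is determined by a scalar nonlocal Riccati equation. Under Arrow's condition $T^*=\infty$, which is the conclusion of \cite{nn}. Theorem \ref{sharp1} shows that $T^*$ cannot be increased, for any of our subordinators. The restriction on the controls is essential: a controller who knows the clock and steers $b$ can exploit an arbitrarily small defect of $h$ at every horizon (Remark \ref{known}).

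Our second result concerns bounded smooth data, a compact control set and a constant invertible $\sigma$. Let $\bP$ be the tail of the L\'evy measure of the subordinator, and put
\begin{equation}\label{theta}
\theta(a)=\int_0^a\frac{\bP(a)}{\bP(a')}\,da',\qquad \theta_T=\sup_{0<a\le T}\theta(a)\le T,
\end{equation}
with $\theta(a)=0$ if $\bP(a)=0$. Theorem \ref{main2} needs no concavity in the state of the Hamiltonian attached to $dE_t$. Under strong noise, it measures the defect of $h$ against $\theta_T$ instead of $T$. For an $\alpha$-stable clock $\theta_T=T/(1+\alpha)$, and for a tempered clock $\theta_T$ is bounded in $T$. Theorem \ref{sharp2} shows that $\theta_T$ is the exact constant in a scalar model, for every bounded smooth terminal reward. We do not decide what happens exactly at the two thresholds.

Several ideas come from earlier work. Riccati equations are a classical substitute for concavity \cite{zei,clz}. For $E_t=t$, nondegenerate noise makes Hamiltonian systems with Lipschitz coefficients uniquely solvable on every horizon \cite{mpy,del}. Theorem \ref{sharp2} shows that this fails when the control acts during traps. Treating each trap as a deterministic problem follows the theory of piecewise deterministic processes \cite{dav}; compare \cite{zc3}. The link between smoothness of the value function and optimality of extremals is familiar from deterministic control \cite{cs}.

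Section 2 describes the clock and the controls. Section 3 treats general noise and Section 4 nondegenerate noise. Each of these two sections ends with examples.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion, $N$ a Poisson random measure with L\'evy measure $\nu$ and compensated measure $\tilde N$, and $D$ a subordinator. They are independent, and they generate the filtration $(\cF_s)$, with the usual augmentation and predictable $\sigma$-field $\mathcal P$. We assume
\[
\E e^{-\beta D_s}=e^{-s\phi(\beta)},\qquad \phi(\beta)=\int_0^\infty(1-e^{-\beta\ell})\,\Pi(d\ell),\qquad \Pi((0,\infty))=\infty,
\]
and we write
\[
\bP(a)=\Pi([a,\infty)),\qquad E_t=\inf\{s:D_s>t\},\qquad \zeta=E_T,\qquad \Lambda(t)=\E E_t .
\]
We use the following standard facts; see \cite[Chapter III]{ber}. The process $D$ is strictly increasing and equals the sum of its jumps, and $E$ is continuous. We have $P(D_s<t)>0$ for all $s,t>0$. The function $\Lambda$ is continuous and strictly increasing, $\Lambda(0)=0$, and
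\begin{equation}\label{pot}
\Lambda(dr)=\int_0^\infty P(D_s\in dr)\,ds,\qquad \int_0^\infty e^{-\beta r}\Lambda(dr)=\frac1{\phi(\beta)}.
\end{equation}
Since $\phi$ is unbounded and $P(\zeta>s)\le e^{\beta T-s\phi(\beta)}$, the variable $\zeta$ has all exponential moments.

The information of the controller is $\cH_t=\bigcap_{\epsilon>0}\cF_{E_{t+\epsilon}-}$; compare \cite{ms}. It contains the history of the clock and of the time-changed noise, but not the remaining length of the current trap. We write $(\cG_t)$ for the larger filtration in which the path of $D$ is known at time $0$, as in \cite{nn}. The time-changed noises are martingales in both filtrations. Integrals against them become integrals against $B$ and $\tilde N$ under the substitution $t=D_{s-}$ \cite[Theorem 3.1]{kob}.

\begin{lem}\label{clock}
{\rm(i)} A process on $t>0$ is $(\cH_t)$-predictable if and only if it has the form $j(E_t,t)$ with $j$ measurable for $\PB$.

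{\rm(ii)} If $S$ is a finite $(\cF_s)$-stopping time, then $D_S$ is an $(\cH_t)$-stopping time and $\cH_{D_S}=\cF_S$.

{\rm(iii)} For $\PB$-measurable $j\ge0$,
\begin{align}
\E\sum_{s\le\zeta,\ \Delta D_s>0}j(s,\Delta D_s)&=\E\int_0^\zeta\!\!\int j(s,\ell)\,\Pi(d\ell)\,ds,\label{comp1}\\
\E\int_0^Tj(E_t,t)\,dt&=\E\int_0^\zeta\!\!\int_0^{T-D_{s-}}\bP(a)\,j(s,D_{s-}+a)\,da\,ds.\label{comp2}
\end{align}
\end{lem}

\begin{proof}
(i) The predictable $\sigma$-field is generated by the processes $1_A1_{\{t>r\}}$ with $A\in\cF_{E_r-}$. Here $1_A=j_0(E_r)$ for an $(\cF_s)$-predictable $j_0$, and we take $j(s,t)=j_0(s\wedge E_r)1_{\{t>r\}}$. Conversely, if $j_0$ is adapted and left continuous, then $j_0(E_t)$ is $(\cH_t)$-adapted and left continuous. The monotone class theorem gives both directions.

(ii) For $A\in\cF_S$ we have $A\cap\{D_S<t\}=A\cap\{S<E_t\}\in\cF_{E_t-}$. So $D_S$ is a stopping time and $\cF_S\subset\cH_{D_S}$. The reverse inclusion follows from $\cH_t\subset\cF_{E_t}$ and $E_{D_S}=S$.

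(iii) The first identity is the compensation formula. The second follows from it, because the traps $(D_{s-},D_s)$ cover almost all of $[0,T]$.
\end{proof}

By (i), a predictable control $u(t)=j(E_t,t)$ consists of two predictable parts. The \emph{action} $v_s=j(s,D_{s-})$ enters $b,\sigma,\gamma,g$. The \emph{plan} $w_s(a)=j(s,D_{s-}+a)$ enters $\mu,f$, and is followed if a trap begins at operational time $s$.

The control set $U$ is a separable metric space. The coefficients and rewards are Borel, and are continuously differentiable in $x$. For $\gamma$ this is meant in $L^2(\nu)$, whose norm is $\|\cdot\|_\nu$. A $U$-valued $(\cH_t)$-predictable process $u$ is \emph{admissible} if \eqref{SDE} has a unique solution, the terms in \eqref{J} are absolutely integrable, and
\begin{equation}\label{adm}
\E\Big[(1+\zeta)^2\Big(\int_0^T|\mu|^2dt+\int_0^T\big(|b|^2+|\sigma|^2+\|\gamma\|_\nu^2\big)dE_t\Big)\Big]<\infty .
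\end{equation}
Conditioning on $D$ shows that then $\E[(1+\zeta)\sup_t|X(t)|^2]<\infty$.

The measures $dt$ and $dE_t$ are mutually singular. As in \cite{zc2}, we therefore use one Hamiltonian for each:
\[
H_0=f+p\cdot\mu,\qquad H_1=g+p\cdot b+\operatorname{tr}(q^\top\sigma)+\int r(y)\cdot\gamma(y)\,\nu(dy).
\]
For an admissible $\hat u$ with state $\hat X$, the adjoint equation is
\begin{equation}\label{adj}
\begin{aligned}
dp(t)&=-\nabla_xH_0(t)\,dt-\nabla_xH_1(t)\,dE_t+q(t)\,dB_{E_t}+\int r(t,y)\,\tilde N(dE_t,dy)+dM(t),\\
p(T)&=\nabla h(\hat X(T)).
\end{aligned}
\end{equation}
The gradients are evaluated at $(t,E_t,\hat X(t-),\hat u(t),p(t-),q(t),r(t,\cdot))$. The $(\cH_t)$-martingale $M$ is strongly orthogonal to the two noises, and accounts for news about the clock. We require the three martingale terms, and the total variations of the two drift terms, to be square integrable.

We call $\hat u$ an \emph{extremal} if \eqref{adj} has such a solution and $\hat u(t)$ maximizes $H_0$ over $U$ for $dt\,dP$-almost every point, and $H_1$ for $dE_t\,dP$-almost every point.

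For a coefficient or Hamiltonian $\varphi$, write $\Delta\varphi(t;x,v)$ for its value at $(x,v)$ minus its value at $(\hat X(t-),\hat u(t))$, the other arguments being unchanged. The excess functions are
\[
\cE_i(t;x,v)=\Delta H_i(t;x,v)-\nabla_xH_i(t)\cdot(x-\hat X(t-)),\qquad i=0,1.
\]

\section{Time-changed Stochastic Control Problem with a Concavity Defect}

Fix $\kappa,\lambda_0,\lambda_1\in[0,\infty)$ and $c_0,c_1,c_2\in[0,\infty]$. We use the conventions $0\cdot\infty=0$, $0/0=0$ and $a/0=\infty$ for $a>0$. In place of concavity we assume, for all $x,x'\in\R^d$ and $v\in U$,
\begin{align}
h(x)-h(x')-\nabla h(x')\cdot(x-x')&\le\tfrac\kappa2|x-x'|^2,\label{Ah}\\
2\cE_0(t;x,v)&\le\lambda_0|x-\hat X(t-)|^2-\frac{|\Delta\mu|^2}{c_0},\label{A0}\\
2\cE_1(t;x,v)&\le\lambda_1|x-\hat X(t-)|^2-\frac{|\Delta b|^2}{c_1}-\frac{|\Delta\sigma|^2+\|\Delta\gamma\|_\nu^2}{c_2}.\label{A1}
\end{align}
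Inequality \eqref{A0} is required $dt\,dP$-a.e.\ and \eqref{A1} is required $dE_t\,dP$-a.e., with null sets independent of $(x,v)$.

An extremal that satisfies Arrow's condition satisfies these inequalities with $\kappa=\lambda_0=\lambda_1=0$ and $c_0=c_1=c_2=\infty$. Indeed, $\nabla_xH_i(t)$ is then a supergradient of the maximized Hamiltonian. They also hold for every extremal, with finite constants, if $U$ is a convex subset of a Euclidean space, the coefficients are Lipschitz in $(x,u)$, the functions $h$ and $H_i$ have bounded second derivatives, and the $H_i$ are uniformly concave in $u$.

Call $\rho:[0,\infty)\to[1,\infty)$ a \emph{profile} if it is Lipschitz and nondecreasing and $\rho(0)=1$. For a Borel function $k\ge0$, a number $\beta\ge0$ and a profile $\rho$, put
\begin{equation}\label{Rop}
\begin{aligned}
\cR^{\beta,\rho}k(\tau)={}&\lambda_1+2\beta k(\tau)-\frac{\beta^2}{c_1}+\int k\big((\tau-\ell)^+\big)\big(\rho(\ell\wedge\tau)^2-1\big)\,\Pi(d\ell)\\
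&+\int_0^\tau\bP(a)\Big(\lambda_0\rho(a)^2-\frac{\rho'(a)^2}{c_0}\Big)da .
\end{aligned}
\end{equation}
Only $\beta=0$ is allowed if $c_1=0$, and only $\rho\equiv1$ if $c_0=0$. Let $\cR k=\sup_{\beta,\rho}\cR^{\beta,\rho}k$. Our Riccati equation is
\begin{equation}\label{ric}
k(\tau)=\kappa+\int_{[0,\tau)}\cR k(\tau-r)\,\Lambda(dr),\qquad \tau\ge0.
\end{equation}

The operator $\cR$ is nonnegative and monotone, and it commutes with increasing limits. It maps nondecreasing functions to nondecreasing functions, as one sees by keeping a profile constant after $\tau$. Iteration from $k\equiv\kappa$ therefore gives the minimal solution $k:[0,\infty)\to[0,\infty]$, and both $k$ and $\cR k$ are nondecreasing. With $\sup\emptyset=0$, define
\[
T^*=\sup\{\tau\ge0:\ k(\tau)<\infty,\ c_2k(\tau)\le1\}.
\]

\begin{tm}[Maximum principle with a concavity defect]\label{main1}
Let $\hat u$ be an extremal that satisfies \eqref{Ah}--\eqref{A1}. If $T<T^*$, then $\hat u$ is optimal. Moreover, $T^*=\infty$ if $\kappa=\lambda_0=\lambda_1=0$, and $T^*>0$ if $c_0,c_1,c_2$ are finite and $c_2\kappa<1$.
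\end{tm}

\begin{proof}
\emph{Step 1: reduction to a quadratic inequality.} Let $u$ be admissible with state $X$, and let $\xi=X-\hat X$. Evaluate at $(x,v)=(X(t-),u(t))$ and put
\[
\alpha_0=\Delta\mu,\qquad \alpha_1=\Delta b,\qquad \alpha_2^2=|\Delta\sigma|^2+\|\Delta\gamma\|_\nu^2 .
\]
Apply the product rule to $p\cdot\xi$. The local martingales that appear are martingales, by \eqref{adm} and the square integrability in \eqref{adj}. We obtain
\[
J(u)-J(\hat u)=\E\Big[h(X(T))-h(\hat X(T))-p(T)\cdot\xi(T)+\int_0^T\cE_0\,dt+\int_0^T\cE_1\,dE_t\Big].
\]
Hence $2(J(u)-J(\hat u))\le\E[\kappa|\xi(T)|^2+I(T)]$, where
\[
I(t)=\int_0^t\Big(\lambda_0|\xi|^2-\frac{|\alpha_0|^2}{c_0}\Big)dt'+\int_0^t\Big(\lambda_1|\xi|^2-\frac{|\alpha_1|^2}{c_1}-\frac{\alpha_2^2}{c_2}\Big)dE_{t'} .
\]

\emph{Step 2: a supermartingale.} Put $n=\cR k$. For $T<T'<T^*$ we have $n(T)\Lambda(T'-T)\le k(T')$, so $n$ is bounded on $[0,T]$. For $s\le\zeta$ let $K_s=k((T-D_s)^+)$. By \eqref{pot}, \eqref{ric} and the strong Markov property,
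\[
K_s+\int_0^sn(T-D_r)\,dr=\E\Big[\kappa+\int_0^\zeta n(T-D_r)\,dr\,\Big|\,\cF_s\Big].
\]
This holds at every stopping time, hence up to indistinguishability. The right side is a martingale of the filtration of $D$. So it is purely discontinuous and jumps only when $D$ does. Consider
\[
\Sigma_s=K_s|\xi(D_s\wedge T)|^2+I(D_s\wedge T),\qquad s\le\zeta .
\]
At operational time $s$, write $\tau=T-D_{s-}$. Let $\eta(a)$, $0\le a\le\tau$, be the path that $\xi$ follows if a trap begins at $s$, and let $x=\eta(0)$. By It\^o's formula and \eqref{comp1}, $\Sigma$ is a local martingale plus the integral in $s$ of
\begin{equation}\label{drift}
\begin{aligned}
&-n(\tau)|x|^2+\lambda_1|x|^2+2k(\tau)\,x\cdot\alpha_1-\frac{|\alpha_1|^2}{c_1}+k(\tau)\alpha_2^2-\frac{\alpha_2^2}{c_2}\\
&+\int k\big((\tau-\ell)^+\big)\big(|\eta(\ell\wedge\tau)|^2-|x|^2\big)\Pi(d\ell)+\int_0^\tau\bP\Big(\lambda_0|\eta|^2-\frac{|\eta'|^2}{c_0}\Big)da .
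\end{aligned}
\end{equation}
The two terms with $\alpha_2$ have a nonpositive sum, since $c_2k\le1$.

Suppose $x\ne0$. Put $\beta=|\alpha_1|/|x|$ and $\rho(a)=1+|x|^{-1}\int_0^a|\eta'|$, so that $|\eta|\le|x|\rho$. Then \eqref{drift} is at most $(\cR^{\beta,\rho}k-n)(\tau)|x|^2\le0$. If $\rho'$ is unbounded, truncate it and use monotone convergence.

Suppose $x=0$. The first line of \eqref{drift} is then nonpositive. Comparison with the profile $1+\epsilon^{-1}\int_0^a|\eta'|$ bounds the second line by $C\epsilon^2$ for every $\epsilon>0$, so it is nonpositive too.

Since $\sup_s|\Sigma_s|$ is integrable, $\Sigma$ is a supermartingale. Thus $\E[\kappa|\xi(T)|^2+I(T)]=\E\Sigma_\zeta\le\Sigma_0=0$, and $J(u)\le J(\hat u)$.

\emph{Step 3: the size of $T^*$.} If $\kappa=\lambda_0=\lambda_1=0$, then $k\equiv0$. Now let the $c_i$ be finite, and choose $\kappa'>\kappa$ with $c_2\kappa'\le1$. For the constant function $\kappa'$, the $\Pi$-integral in \eqref{Rop} equals $2\kappa'\int_0^\tau\bP\rho\rho'$. Because $\bP$ is nonincreasing, $\int_0^\tau\bP(\rho-1)^2\le\tau^2\int_0^\tau\bP\rho'^2$. By Young's inequality, $\cR\kappa'(\tau)$ is therefore bounded for small $\tau$. As $\Lambda(0+)=0$, the constant $\kappa'$ is a supersolution of \eqref{ric} near $0$, and $k\le\kappa'$ there.
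\end{proof}

\begin{tm}[The horizon $T^*$ is sharp]\label{sharp1}
Suppose that some $c_i$ is positive and that $T>T^*$. Then there is a scalar problem with an extremal that satisfies \eqref{Ah}--\eqref{A1} and is not optimal.
\end{tm}

\begin{proof}
Let $u=(u_0,u_1,u_2)\in\R^3$, with $u_i$ fixed at $0$ when $c_i=0$. Take
\begin{equation}\label{LQ}
\begin{gathered}
dX=u_0\,dt+u_1\,dE_t+u_2\,dB_{E_t},\qquad X(0)=0,\\
2f=\lambda_0x^2-\frac{u_0^2}{c_0},\qquad 2g=\lambda_1x^2-\frac{u_1^2}{c_1}-\frac{u_2^2}{c_2},\qquad 2h=\kappa x^2 .
\end{gathered}
\end{equation}
The control $\hat u=0$ is an extremal with zero adjoint. It satisfies \eqref{Ah}--\eqref{A1}, and $J(\hat u)=0$.

By Fatou's lemma, the supremum defining $\cR$ may be restricted to rational $\beta$ and piecewise linear profiles with rational data. Enumerate these pairs, beginning with $(0,1)$. Let $\cR_m$ be the maximum over the first $m$ pairs, and let $k_m$ be the minimal solution of \eqref{ric} with $\cR_m$ in place of $\cR$. We have $\cR_mk(\tau)\le C_m(1+\sup_{[0,\tau]}k)$. So by \eqref{pot} a large exponential function is a supersolution, and $k_m$ is locally bounded. The $k_m$ increase to a solution of \eqref{ric} that is at most $k$. Hence $k_m\uparrow k$.

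Consider the following feedback. At operational time $s$, choose the first pair $(\beta,\rho)$ that attains $\cR_mk_m(T-D_{s-})$. Take $u_1=\beta X$ and $u_2=0$. If a trap begins at the state $x$, follow the path $x\rho(a)$. The state grows at most by the factor $e^{C_m(T+\zeta)}$. With $k_m$ and $\cR_mk_m$ in place of $k$ and $n$, the expression \eqref{drift} vanishes. So if this feedback is started from $x$ at an operational time $s<\zeta$, its conditional expected reward is $\frac12k_m(T-D_s)x^2\ge0$.

Fix $\tau_0\in(T^*,T)$. Use $u_i=1$ for one index with $c_i>0$, and $0$ for the other indices, until operational time $\epsilon\wedge\zeta$. Then switch to the feedback. Call this control $u^m$. With $A=\{D_\epsilon\le T-\tau_0\}$, monotone convergence gives
\[
\liminf_m2J(u^m)\ge k(\tau_0)\,\E\big[X(D_\epsilon)^2;A\big]-C_\epsilon ,
\]
where $C_\epsilon<\infty$ bounds the penalty of the first stage. The event $A$ has positive probability, and $X(D_\epsilon)\ne0$ a.s.\ on it. If $k(\tau_0)=\infty$, the right side is infinite. Otherwise $c_2k(\tau_0)>1$. We then take $i=2$ and $C_\epsilon=\epsilon/c_2$. The right side becomes $\epsilon(k(\tau_0)P(A)-1/c_2)$, which is positive for small $\epsilon$.
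\end{proof}

\begin{rk}[A known clock]\label{known}
Step 1 of the proof of Theorem \ref{main1} is also valid for controls and adjoints adapted to $(\cG_t)$. For $\kappa=\lambda_0=\lambda_1=0$ it gives the theorem of \cite{nn} in its own filtration, under our moment conditions. In that filtration no defect of $h$ can be allowed when $c_1>0$. Indeed, if $c_1\kappa>0$, use $u_1=1_{\{c_1\kappa\zeta>1\}}$ and $u_0=u_2=0$ in \eqref{LQ}. Then $2J(u)\ge\E(\kappa\zeta^2-\zeta/c_1)^+$. This is positive for every $T>0$, because $\zeta$ is unbounded.
\end{rk}

\begin{exmp}[One clock]
Let $\mu=f=0$, as in \cite[Theorem 3.1]{nn}, and take $c_0=\lambda_0=0$. Then $\cR k=\lambda_1+c_1k^2$. For an $\alpha$-stable subordinator $\Lambda(t)=t^\alpha/\Gamma(1+\alpha)$, and \eqref{ric} is the Caputo equation
\[
\partial^\alpha_\tau k=\lambda_1+c_1k^2,\qquad k(0)=\kappa .
\]
Equations of this type also occur in rough volatility \cite{er}. If $\lambda_1=c_2=0$ and $0<c_1\kappa<\infty$, then for every subordinator considered here
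\[
\tfrac14\le c_1\kappa\,\Lambda(T^*)\le1 .
\]
For the lower bound, the constant $2\kappa$ is a supersolution as long as $4c_1\kappa\Lambda\le1$. For the upper bound, let $T<T^*$ and test \eqref{LQ} with $u_1=1$. This gives $\kappa(\E\zeta)^2\le\kappa\E\zeta^2\le\E\zeta/c_1$.
\end{exmp}

\begin{exmp}[An indefinite regulator]
The simulation in \cite[Example 3.2]{nn} amounts to $b=u$, additive noise, $g=-(x^2+u^2)/2$ and $h=x^2/2$. Here $h$ is not concave. The feedback $\hat u(t)=\hat X(t-)$ is an extremal with $p=\hat X$. It satisfies \eqref{Ah}--\eqref{A1} with $\kappa=c_1=1$, $\lambda_1=-1$ and the other constants zero. Steps 1 and 2 above do not use the sign of $\lambda_1$ once a bounded solution $k\ge0$ with bounded $\cR k$ is given. Here $k\equiv1$ is such a solution, so $\hat u$ is optimal for every $T$.
\end{exmp}

\section{Time-changed Stochastic Control Problem with Nondegenerate Noise}

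Nondegenerate noise smooths the value of the problem while the clock runs. It has no such effect inside a trap, and this determines the threshold in this section.

\begin{assumption}\label{ell}
The set $U$ is compact. The matrix $\sigma$ is constant, with smallest singular value $\varsigma>0$. There is a Borel set $\mathcal Y$ with $\nu(\mathcal Y)<\infty$ outside which $\gamma$ depends only on $y$. The functions $\mu,b,f,g,h$ and $\gamma1_{\mathcal Y}$ are continuous in $u$ and $C^2$ in $x$. They and their first two $x$-derivatives are bounded.
\end{assumption}

For a Lipschitz path $\eta$ on $[0,R]$ with $\eta(0)=0$ and $R\le T$, let $\|\eta\|^2=\int_0^R\bP|\eta'|^2da$. Let $\Theta_T(\kappa,\lambda_0)$ be the best constant, over all such $R$ and $\eta$, in the Hardy inequality
\[
\kappa\bP(R)|\eta(R)|^2+\lambda_0\int_0^R\bP|\eta|^2da\le\Theta_T(\kappa,\lambda_0)\|\eta\|^2 .
\]
By the Cauchy--Schwarz inequality,
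\begin{equation}\label{CS}
\bP(a)|\eta(a)|^2\le\theta(a)\|\eta\|^2,
\end{equation}
with equality when $\eta'$ is proportional to $1_{[0,a]}/\bP$. Thus
\[
\Theta_T(\kappa,0)=\kappa\theta_T,\qquad \Theta_T(\kappa,\lambda_0)\le(\kappa+\lambda_0T)\theta_T .
\]

Let $m_T=\int_0^T\bP\,da$. Below, $C_0$ is a constant that depends only on $d$, $T$, $\nu(\mathcal Y)$ and the bounds on the functions in Assumption \ref{ell}. Choose $\beta$ and define $K$ by
\begin{equation}\label{K}
\phi(\beta)\ge\frac{16\pi C_0^2(1+m_T)^2}{\varsigma^2},\qquad K=2\big(1+\|\nabla h\|_\infty+\|\nabla^2h\|_\infty\big)e^{\beta T}.
\end{equation}

\begin{tm}[Maximum principle under nondegenerate noise]\label{main2}
Let Assumption \ref{ell} hold, and let $c_0,c_1,c_2$ be finite. Let $\hat u$ be an extremal that satisfies \eqref{Ah} and \eqref{A0}, and satisfies \eqref{A1} at the single point $x=\hat X(t-)$.

{\rm(a)} Suppose that $c_0\Theta_T(\kappa,\lambda_0)<1$ and $c_2\kappa<1$. Then $\hat u$ is optimal if $\varsigma\ge\varsigma_0$. The number $\varsigma_0$ depends only on $\kappa,\lambda_0,c_0,c_2,\Pi$ and the quantities that determine $C_0$.

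{\rm(b)} For any $\varsigma>0$, $\hat u$ is optimal if $c_0\big(\lambda_0T\theta_T+2K\sqrt{T\theta_T}\big)<1$ and $c_2K<1$.
\end{tm}

There is no restriction on the size of $c_1$, and $\lambda_1$ plays no role. The proof uses two lemmas on a Bellman equation.

Let $L_s=\sigma B_s+\int_0^s\int_{\mathcal Y^c}\gamma(y)\tilde N(dr,dy)$. Consider functions $V(t,e,x)$ with $t<T$ and $e\ge0$, and write $R=T-t$. A plan $w:[0,R]\to U$ determines a path $z$ by $z'(a)=\mu(t+a,e,z(a),w(a))$ and $z(0)=x$. With the convention $V(t+\ell,e,\cdot)=h$ for $\ell\ge R$, define
\begin{align*}
F^wV&=\int\big[V(t+\ell,e,z(\ell\wedge R))-V(t+\ell,e,x)\big]\Pi(d\ell)+\int_0^R\bP(a)f(t+a,e,z(a),w(a))\,da,\\
A^vV&=g+b\cdot\nabla V+\int_{\mathcal Y}\big[V(t,e,x+\gamma)-V(t,e,x)-\gamma\cdot\nabla V(t,e,x)\big]\nu(dy),\\
\cN V&=\sup_vA^vV+\sup_wF^wV .
\end{align*}
In $A^vV$ the coefficients are evaluated at $(t,e,x,v)$. Both suprema may be taken over countable dense families, so $\cN V$ is Borel. The Bellman equation is
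\begin{equation}\label{bell}
V(t,e,x)=\E\Big[h(x+L_{E_R})+\int_0^{E_R}\cN V(t+D_s,e+s,x+L_s)\,ds\Big].
\end{equation}

The next two lemmas, and their proofs, allow the terminal reward to depend measurably on the starting time of the last trap, with uniform bounds. One then uses $h_t$ in $F^wV(t,\cdot)$, and $h_{t+D_{E_R-}}$ in \eqref{bell}. This is needed only for Lemma \ref{gap}.

\begin{lem}\label{value}
Equation \eqref{bell} has a unique bounded Borel solution that is $C^1$ in $x$ with bounded gradient. Both $|\nabla V|$ and the Lipschitz constant of $\nabla V$ in $x$ are at most $K$. If \eqref{Ah} holds and $\epsilon>0$, then for all large $\varsigma$
\begin{equation}\label{large}
\nabla^2V\le(\kappa+\epsilon)I\ \text{ for }t<T,\qquad |\nabla V|+|\nabla^2V|\le\epsilon\ \text{ for }t\le T-\epsilon .
\end{equation}
\end{lem}

\begin{proof}
Let $n_j(V;t)$ be the supremum of $|\nabla^jV|$ over all times $t'\ge t$, including the terminal reward. Along a plan, $|z(a)-x|+|\nabla_xz(a)-I|\le Ca$. Also $\int(\ell\wedge T)\Pi(d\ell)=m_T$, and a supremum of functions with a common Lipschitz constant has that constant. So we may fix $C_0$ such that, with $C_1=C_0(1+m_T)$,
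\[
|\cN V|\le C_1(1+n_1),\qquad \operatorname{Lip}_x\cN V\le C_1(1+n_1+n_2),\qquad |\cN V-\cN V'|\le C_1n_1(V-V';t).
\]
The Gaussian part of $L$ gives $\|\nabla\E\varphi(\cdot+L_s)\|_\infty\le\|\varphi\|_\infty/(\varsigma\sqrt s)$. The processes $L$ and $D$ are independent, and
\[
\frac{C_1}\varsigma\,\E\int_0^\infty s^{-1/2}e^{-\beta D_s}ds=\frac{C_1}\varsigma\sqrt{\frac\pi{\phi(\beta)}}\le\frac14 .
\]
Hence the right side of \eqref{bell} is a contraction for the seminorm $\sup_te^{-\beta(T-t)}n_1(V-V';t)$. It also preserves the bound
\[
1+n_1+n_2\le2\big(1+\|\nabla h\|_\infty+\|\nabla^2h\|_\infty\big)e^{\beta(T-t)} .
\]
Since $\cN V$ depends only on $\nabla V$, Picard iteration gives existence, uniqueness and the bound $K$.

For $\varsigma\ge1$ we may keep $\beta$ fixed. The first two derivatives of the integral term in \eqref{bell} are then $O(\E\sqrt\zeta/\varsigma)$. The Hessian of the terminal term is at most $\kappa I$. Its first two derivatives are at most $C\,\E\min\{1,1/(\varsigma\sqrt{E_R})\}$, which tends to $0$ uniformly for $R\ge\epsilon$.
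\end{proof}

For a control with actions $v_s$, plans $w_s$ and state $X$, put $Y_s=X(D_s\wedge T)$ and
\[
G_s=\big(\cN V-A^{v_s}V-F^{w_s}V\big)(D_{s-},s,Y_{s-})\ge0 .
\]

\begin{lem}\label{regret}
Let $S\le\zeta$ be an $(\cF_s)$-stopping time. Start the system at time $D_S$ from an $\cF_S$-measurable point $Y_S$, with any admissible control. On $\{S<\zeta\}$, the conditional expectation of the remaining reward given $\cF_S$ is
\[
V(D_S,S,Y_S)-\E\Big[\int_S^\zeta G_s\,ds\,\Big|\,\cF_S\Big].
\]
Moreover, $V(0,0,x_0)=\sup_uJ(u)$.
\end{lem}

\begin{proof}
We write the argument for $S=0$; the conditional version is the same. The process $Q=Y-L$ has integrable variation on $[0,\zeta]$. It consists of the drift $b-\int_{\mathcal Y}\gamma\,d\nu$, the jumps with marks in $\mathcal Y$, and the displacements during traps. Put
\[
\Gamma_s(x)=h(x+L_\zeta)+\int_s^\zeta\cN V(D_r,r,x+L_r)\,dr .
\]
By \eqref{bell} and the strong Markov property, the optional projection of $\Gamma_s(x)$ is $V(D_s,s,x+L_s)$, where $V$ means $h$ at $s=\zeta$. If $\cN V$ is $C^1$ in $x$, the chain rule and Fubini's theorem give
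\[
h(Y_\zeta)+\int_0^\zeta\cN V(D_s,s,Y_s)\,ds=\Gamma_0(Y_0)+\int_0^\zeta\nabla\Gamma_s(Q_s)\cdot dQ^c_s+\sum_{s\le\zeta}\big[\Gamma_s(Q_s)-\Gamma_s(Q_{s-})\big].
\]
Take expectations, replace $\Gamma$ by its optional projection, and compensate the jumps of $N$ and $D$. Adding the running rewards, with the help of \eqref{comp2}, gives the identity. In general, apply this argument to the mollifications in $x$ of $h$, $\cN V$ and $V$, and pass to the limit using Lemma \ref{value}.

It follows that $J\le V(0,0,x_0)$. For the reverse bound, choose Borel selections of an action and a plan that attain $\cN V$ up to $\epsilon$. For $s\in(j\epsilon,(j+1)\epsilon]$, use the selections at $(D_{s-},s,Y_{j\epsilon})$. This defines an admissible control recursively. The functions $A^vV$, $F^wV$ and $\cN V$ are uniformly Lipschitz in $x$, so $G_s\le\epsilon+C|Y_{s-}-Y_{j\epsilon}|$. Hence $\E\int_0^\zeta G_s\,ds\to0$ as $\epsilon\to0$.
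\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $Y$ and $G$ belong to $\hat u$. For $s\le\zeta$ put
\[
\bar p_s=p(D_s\wedge T),\qquad Z_s=\bar p_s-\nabla V(D_s,s,Y_s),
\]
so that $Z_\zeta=0$. We bound $|Z|^2$ by the remaining integral of $G$, and then $G$ by $|Z|^2$.

\emph{Step 1: the error in the adjoint.} Fix a stopping time $S\le\zeta$ and work on $\{S<\zeta\}$. Let $\Phi(x)$ be the conditional expected reward when the system starts from $x$ at time $D_S$ and uses the same process $\hat u$. The first two derivatives of the state in $x$ are bounded by
\[
C\exp\big\{C\big(\zeta-S+N((S,\zeta]\times\mathcal Y)\big)\big\}.
\]
By the strong Markov property, the conditional moments of this variable have deterministic bounds. So $|\nabla\Phi|+|\nabla^2\Phi|\le C$.

The product rule for $p$ and the linearized state equation, together with Lemma \ref{clock}(ii), gives $\bar p_S=\nabla\Phi(Y_S)$. By Lemma \ref{regret} the function $\Psi=V(D_S,S,\cdot)-\Phi$ is nonnegative. Its gradient is Lipschitz, so $|\nabla\Psi|^2\le C\Psi$. At $Y_S$ this reads
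\begin{equation}\label{ZG}
|Z_S|^2\le C\,\E\Big[\int_S^\zeta G_s\,ds\,\Big|\,\cF_S\Big].
\end{equation}
Let $\delta(t)$ be the least constant such that, almost surely, $|Z_s|\le\delta(t)$ for all $s\le\zeta$ with $D_s\ge t$. The function $\delta$ is bounded and nonincreasing, and it vanishes on $[T,\infty)$.

In Steps 2 and 3, all statements hold for $ds\,dP$-almost every point, with $t=D_{s-}$, $x=Y_{s-}$ and $R=T-t$. We write $\nabla^2V(t',\cdot)\le K(t')I$. In case (b) we take $K(t')=K$. In case (a) we take $K(t')=\kappa1_{\{t'>T-\epsilon\}}+\epsilon$, which \eqref{large} allows for large $\varsigma$. We choose $\epsilon$ so small that $c_2(\kappa+\epsilon)<1$, and reduce it further in Step 3.

\emph{Step 2: the action.} We have $|p(t-)-\nabla V(t,s,x)|\le\delta(t)$. Since $M$ is orthogonal to $\tilde N$, the predictable conditional mean of $\bar p_s$ at a jump of $N$ with mark $y$ is $p(t-)+r(t,y)$. Writing $\hat\gamma$ for $\gamma$ along $\hat u$, we obtain
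\[
|p(t-)+r(t,y)-\nabla V(t,s,x+\hat\gamma(y))|\le\delta(t)\qquad\text{for $\nu$-a.e. }y\in\mathcal Y .
\]
Expand $V$ around $x+\hat\gamma(y)$. For every $v\in U$,
\[
A^vV-A^{v_s}V\le\Delta H_1+\delta(t)|\Delta b|+2\delta(t)\sqrt{\nu(\mathcal Y)}\,\|\Delta\gamma\|_\nu+\tfrac12K(t)\|\Delta\gamma\|_\nu^2 .
\]
By \eqref{A1} at $x=\hat X(t-)$ and $c_2\sup K(\cdot)<1$, the right side is at most $C\delta(t)^2$.

\emph{Step 3: the plan.} Let $\hat z$ be the path of the plan $w_s$. By Lemma \ref{clock}(i), the processes $p(\cdot-)$ and $\nabla_xH_0$ have predictable values $\pi(a)$ and $\chi(a)$ at age $a$ of a trap that begins at $s$. Let $p^+(\ell)$ be the conditional mean of $\bar p_s$ given $\PB$, under the measure on the left of \eqref{comp1}. Then
\begin{equation}\label{plus}
|p^+(\ell)-\nabla V(t+\ell,s,\hat z(\ell\wedge R))|\le\delta(t)\qquad\text{for $\Pi$-a.e. }\ell .
\end{equation}

For a fixed time $t'$, the end $d_{t'}=D_{E_{t'}}\wedge T$ of the current trap is an $(\cH_t)$-stopping time, and $E$ is constant on $[t',d_{t'}]$. So \eqref{adj} gives
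\[
p(t')=\E\Big[p(d_{t'})+\int_{t'}^{d_{t'}}\nabla_xH_0\,dt''\,\Big|\,\cH_{t'}\Big].
\]
Multiply by a bounded predictable process, integrate in $t'$, and apply Lemma \ref{clock}. This yields
\[
\bP(a)\pi(a)=\int_{[a,\infty)}p^+(\ell)\,\Pi(d\ell)+\int_a^R\bP\chi\,da'\qquad\text{for a.e. }a\in(0,R).
\]
Let $w$ be any plan, with path $z$, and put $\eta=z-\hat z$. Integrating the last identity against $\eta'$ gives
\[
\int_0^R\bP\,(\pi\cdot\eta'-\chi\cdot\eta)\,da=\int p^+(\ell)\cdot\eta(\ell\wedge R)\,\Pi(d\ell).
\]
Therefore, with $z,\hat z,\eta$ evaluated at $\ell\wedge R$ in the first integral,
\[
F^wV-F^{w_s}V=\int\big[V(t+\ell,s,z)-V(t+\ell,s,\hat z)-p^+(\ell)\cdot\eta\big]\Pi(d\ell)+\int_0^R\bP\,\cE_0\,da .
\]
By \eqref{comp2}, inequality \eqref{A0} holds for $\bP(a)\,da$-almost every age. Also $\int|\eta(\ell\wedge R)|\,\Pi(d\ell)\le\sqrt{m_T}\,\|\eta\|$. With \eqref{plus} we get
\begin{equation}\label{planest}
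F^wV-F^{w_s}V\le\delta(t)\sqrt{m_T}\,\|\eta\|+\frac12W(\eta)-\frac{\|\eta\|^2}{2c_0},
\end{equation}
where
\[
W(\eta)=\int K(t+\ell)|\eta(\ell\wedge R)|^2\,\Pi(d\ell)+\lambda_0\int_0^R\bP|\eta|^2da .
\]

For $0\le a_0\le R$, Fubini's theorem and \eqref{CS} give
\[
\begin{aligned}
\int_{[a_0,\infty)}|\eta(\ell\wedge R)|^2\,\Pi(d\ell)&=\bP(a_0)|\eta(a_0)|^2+2\int_{a_0}^R\bP\,\eta\cdot\eta'\,da\\
&\le\bP(a_0)|\eta(a_0)|^2+2\sqrt{\theta_T(R-a_0)}\,\|\eta\|^2 ,
\end{aligned}
\]
where the boundary term is absent if $a_0=0$. In case (b), take $a_0=0$ to obtain
\[
W(\eta)\le\big(2K\sqrt{T\theta_T}+\lambda_0T\theta_T\big)\|\eta\|^2 .
\]
In case (a), use both $a_0=0$ and $a_0=(R-\epsilon)^+$ to obtain
\[
W(\eta)\le\big(\Theta_T(\kappa,\lambda_0)+2\kappa\sqrt{\epsilon\theta_T}+\lambda_0\epsilon\theta_T+2\epsilon\sqrt{T\theta_T}\big)\|\eta\|^2 ,
\]
and take $\epsilon$ so small that $c_0$ times the bracket is less than $1$. This fixes $\varsigma_0$. In both cases the right side of \eqref{planest} is at most $C\delta(t)^2$.

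\emph{Step 4: conclusion.} Steps 2 and 3 give $G_s\le C\delta(D_s)^2$ almost everywhere. By \eqref{ZG}, the strong Markov property and the optional section theorem,
\[
\delta(t)^2\le C\int_0^\infty\delta(t+r)^2\,\Lambda(dr).
\]
Choose $r_0>0$ with $C\Lambda(r_0)<1$. If $\delta(t+r_0)=0$, then $\delta(t)^2\le C\Lambda(r_0)\delta(t)^2$, so $\delta(t)=0$. Starting from $\delta(T)=0$, we reach $\delta\equiv0$ in finitely many steps. Hence $G=0$ almost everywhere, and $\hat u$ is optimal by Lemma \ref{regret}.
\end{proof}

We now show that the constant $\theta_T$ cannot be improved. Let $h:\R\to\R$ be $C^2$, with $h,h',h''$ bounded. Let $U=[-u_*,u_*]$ with $u_*\ge\|h'\|_\infty$, let $\sigma>0$, and consider
\begin{equation}\label{model}
dX=u\,dt+\sigma\,dB_{E_t},\qquad J(u)=\E\Big[h(X(T))-\frac12\int_0^Tu(t)^2dt\Big].
\end{equation}
A control is an extremal exactly when $u(t)=\E[h'(X(T))\mid\cH_t]$ almost everywhere.

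\begin{tm}[The constant $\theta_T$ is sharp]\label{sharp2}
In \eqref{model} let $\kappa=\sup h''$.

{\rm(i)} If $\kappa T\le1$, every extremal is optimal, for every $\sigma$.

{\rm(ii)} If $\kappa\theta_T<1$, every extremal is optimal, for all large $\sigma$.

{\rm(iii)} If $\kappa\theta_T>1$, there is a non-optimal extremal for all large $\sigma$.

{\rm(iv)} If $\kappa T>1$ and $\bP(T)>0$, there is a non-optimal extremal for all small $\sigma>0$.
\end{tm}

In this model $V$ does not depend on $e$, and $A^vV=0$. The map $w\mapsto F^wV$ is weakly upper semicontinuous, so maximizing plans exist. The next lemma produces the non-optimal extremals.

\begin{lem}\label{gap}
Let $I\subset(0,T)$ and $[y_1,y_2]$ be compact intervals of positive length, and let $\epsilon,\pi_0>0$. Suppose that for all $t\in I$ we have $\bP(T-t)\ge\pi_0$, and that for all $x$
\begin{equation}\label{gapc}
F^wV(t,x)\le\cN V(t,x)-\epsilon\qquad\text{whenever }z(T-t)\in[y_1,y_2].
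\end{equation}
Then \eqref{model} has a non-optimal extremal.
\end{lem}

\begin{proof}
We add a bonus that changes the optimal control but is invisible to the adjoint equation. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,y_1]$ and $\psi=1$ on $[y_2,\infty)$. Fix $\vartheta>0$ with $\vartheta\bP(T-t)\le\epsilon/4$ on $I$. Replace $I$ by a subinterval of small length $\iota<T-\max I$, and put
\[
\tilde J(u)=J(u)+\vartheta\,\E\big[\psi(X(T));\,D_{\zeta-}\in I\big].
\]
Let $\tilde V,\tilde F,\tilde G$ belong to this problem. Then $\tilde V=V$ at all times after $I$, and $\nabla\tilde V$ is bounded independently of $\iota$. So for $t\in I$ and $R=T-t$,
\begin{equation}\label{pert}
\Big|\tilde F^w\tilde V-F^wV-\vartheta\bP(R)\big[\psi(z(R))-\psi(x)\big]\Big|\le C\int_{(0,\iota]}\ell\,\Pi(d\ell).
\end{equation}
Choose $\iota$ so that the right side is at most $\min\{\epsilon/4,\vartheta\pi_0/4\}$. By \eqref{gapc}, no maximizer of $\tilde F^w\tilde V$ with $t\in I$ ends in $[y_1,y_2]$.

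\emph{Existence of a maximizer of $\tilde J$.} We use a lattice argument of the type in \cite{top}. Identify a control with the adapted $u_*$-Lipschitz path $Q=\int_0^\cdot u\,dt$. Then
\[
\tilde J(Q\vee Q')+\tilde J(Q\wedge Q')=\tilde J(Q)+\tilde J(Q').
\]
So the deficit $\sup\tilde J-\tilde J$ of $Q\vee Q'$ is at most the sum of the deficits of $Q$ and $Q'$. Choose $Q^n$ with deficit at most $2^{-n}$. Monotone limits of these paths are uniform limits, and $\tilde J$ is upper semicontinuous under them. Hence $\sup_{n\ge m}Q^n$ has deficit at most $2^{1-m}$, and $\limsup_nQ^n$ is a maximizer. Let $\hat u$ be a predictable version of its derivative.

\emph{The control $\hat u$ is an extremal of \eqref{model}.} By Lemma \ref{regret}, $\tilde G=0$ almost everywhere. By \eqref{comp1} it follows that $\hat X(T)\notin[y_1,y_2]$ a.s.\ on $\{D_{\zeta-}\in I\}$. On that event $\psi'(\hat X(T))=0$. So $J$ and $\tilde J$ have the same derivative at $\hat u$ in the direction of any admissible $u$. With $p(t)=\E[h'(\hat X(T))\mid\cH_t]$, this gives $\E\int_0^T(p-\hat u)(u-\hat u)\,dt\le0$. Taking $u(t)=p(t-)$ shows that $\hat u=p$ almost everywhere.

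\emph{The control $\hat u$ is not optimal for $J$.} Fix $t\in I$. Consider the set of $x$ at which some maximizer of $F^wV$ ends in $[y_2,\infty)$. It is closed, nonempty and bounded below. Let $x_t$ be its minimum, and let $w^*$ be such a maximizer at $x_t$. For $x<x_t$, every maximizer $w$ of $F^wV$ ends below $y_1$, by \eqref{gapc}. So \eqref{pert} gives, at $x$,
\[
\tilde F^{w^*}\tilde V-\tilde F^w\tilde V\ge\tfrac12\vartheta\pi_0-C|x-x_t| .
\]
Thus on an open interval to the left of $x_t$, no plan maximizes both functionals.

Fix $s$. Given $D$, the law of $Y_s$ has full support a.s.\ on $\{D_s\in I\}$. Indeed, $Y_s$ differs from $Y_{s-r}+\sigma(B_s-B_{s-r})$ by at most $u_*(D_s-D_{s-r})$, which tends to $0$ with $r$. Since $\Lambda$ charges $I$, we conclude that $\E\int_0^\zeta(G_s+\tilde G_s)\,ds>0$. As $\tilde G=0$, Lemma \ref{regret} gives $J(\hat u)<\sup J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp2}]
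Every extremal satisfies \eqref{Ah}--\eqref{A1} with $c_0=1$ and $\lambda_0=\lambda_1=c_1=c_2=0$. Part (i) follows from Step 1 of the proof of Theorem \ref{main1}, since $|\xi(T)|^2\le T\int_0^T\alpha_0^2\,dt$. Part (ii) is Theorem \ref{main2}(a).

For (iii) and (iv) we verify \eqref{gapc}. Put $q_a(y)=h(y)-(y-x)^2/(2a)$. Suppose $a_0h''(y_0)>1$. Then there are $r,\epsilon_0>0$ such that $q_a''\ge\epsilon_0$ on $[y_0-2r,y_0+2r]$ for all $a$ near $a_0$. For such $a$ and all $x$,
\begin{equation}\label{q}
\max q_a-q_a(y)\ge\tfrac12\epsilon_0r^2\qquad\text{for }|y-y_0|\le r .
\end{equation}

(iii) The function $\theta$ is left continuous where it is positive. So there are $y_0$ and $R_0<T$ with $\Pi(\{R_0\})=0$ and $\theta(R_0)h''(y_0)>1$. Both $\theta$ and $\bP$ are continuous and positive at $R_0$. Put
\[
F_\infty^w=\bP(R)\big[h(z(R))-h(x)\big]-\frac12\int_0^R\bP w^2da .
\]
By \eqref{CS}, $F^w_\infty\le\bP(R)[q_{\theta(R)}(z(R))-h(x)]$. Let $y^*$ maximize $q_{\theta(R)}$. The plan $w(a)=h'(y^*)\bP(R)/\bP(a)$ takes values in $U$, ends at $y^*$ and gives equality. By \eqref{q}, $F_\infty$ therefore satisfies \eqref{gapc} on $[y_0-r,y_0+r]$, with a fixed margin for all $R$ near $R_0$.

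Let $\epsilon'>0$ be small and $|R-R_0|\le\epsilon'$. For large $\sigma$, \eqref{large} gives
\[
|F^wV-F^w_\infty|\le u_*\int_{(0,R)}\ell\,\|\nabla V(t+\ell,\cdot)\|_\infty\,\Pi(d\ell)\le C\epsilon'+C\,\Pi\big([R_0-2\epsilon',R_0+\epsilon']\big).
\]
For small $\epsilon'$ this is less than a quarter of the margin, and Lemma \ref{gap} applies.

(iv) Choose $y_0$ and $R_0<T$ with $R_0h''(y_0)>1$. Let $V_0(t,x)=\max q_{T-t}$, which is the value of the problem with $\sigma=0$. By Lemma \ref{regret} at horizon $T-t$, $V(t,\cdot)$ is the value of \eqref{model}. Hence $|V-V_0|\le C\sigma$, and both functions are $\|h'\|_\infty$-Lipschitz in $x$. It follows that
\[
|F^wV-F^wV_0|\le C\int(\sigma\wedge\ell)\,\Pi(d\ell)\longrightarrow0\qquad(\sigma\to0).
\]
Now
\[
F^wV_0=\int\Big[V_0(t+\ell,z(\ell\wedge R))-\frac12\int_0^{\ell\wedge R}w^2da-V_0(t+\ell,x)\Big]\Pi(d\ell).
\]
By deterministic dynamic programming, the straight line to a maximizer of $q_R$ maximizes the integrand for every $\ell$ at once. Keeping only $\ell\ge R$, we see that any plan loses at least $\bP(R)[\max q_R-q_R(z(R))]$. Since $\bP(R)\ge\bP(T)>0$, inequality \eqref{q} gives \eqref{gapc} for $R$ near $R_0$ and small $\sigma$. Lemma \ref{gap} completes the proof.
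\end{proof}

\begin{exmp}[Stable clock]
If $D$ is $\alpha$-stable, then $\bP(a)$ is proportional to $a^{-\alpha}$ and $\theta_T=T/(1+\alpha)$. Problem \eqref{model} then has three regimes.
\begin{itemize}
\item If $T\sup h''\le1$, the maximum principle is sufficient at every noise level.
\item If $1<T\sup h''<1+\alpha$, it is sufficient under strong noise and is not sufficient under weak noise.
\item If $T\sup h''>1+\alpha$, it is sufficient under neither weak nor strong noise.
\end{itemize}
Arrow's condition covers none of these problems unless $h$ is constant, because $h$ is bounded.
\end{exmp}

\begin{exmp}[Tempered clock]
Let $\Pi(d\ell)=e^{-\varkappa\ell}\ell^{-1-\alpha}d\ell$ with $\varkappa>0$ and $0\le\alpha<1$. Then $\bP(a)\le e^{-\varkappa(a-a')}\bP(a')$ for $a'\le a$, so $\theta_T\le1/\varkappa$ for all $T$. If $\sup h''<\varkappa$, then on each horizon every extremal of \eqref{model} is optimal once the noise is strong enough.

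Now fix any $\sigma>0$ and any $h$ in \eqref{model}, and shorten the traps by using the subordinator $D_{ns}/n$. Its Laplace exponent $n\phi(\beta/n)$ is at least $\phi(\beta)$, and its constant $m_T$ is at most $\E D_1$. So $K$ in \eqref{K} can be chosen independently of $n$, while $\theta_T\le1/(n\varkappa)$. By Theorem \ref{main2}(b), every extremal is optimal for all large $n$.
\end{exmp}

\end{document}
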